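# Drift of Federated Learning under Time-Varying Impact Factors: A Growth Law for Typical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) server may change the impact factors of its clients from round to round. We ask how far such changes can carry the global model when every fixed choice of factors keeps it close to the optimum. We study least-squares clients with random features in dimension $d$, where only two clients disagree, about one label. With fixed factors, the loss stays within a constant multiple of its minimum. With time-varying factors, the worst multiple within $T$ rounds is $1+T/d$, up to logarithmic factors, for every polynomial horizon. Almost linear growth continues for exponentially many rounds and stops at $e^{\Theta(d)}$. Guaranteeing each client a fraction $\tau$ of the uniform factor limits the multiple to about $1/\tau$, and this exponent is sharp. For arbitrary data, we bound the drift by an inverse Gram determinant and show that equality can hold. Finally, when Gaussian noise is added in every round, time variation raises the label-privacy cost of the final model only logarithmically, which is also tight.

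## I. Introduction

In FL, clients train on their own data and a server averages the resulting models [1]. The weights in this average, called impact factors, decide whose data the global model reflects. Since data quality and availability change during training, a server has good reasons to revise them.

Talaei and Izadi [2] combine such revisions with FedProx [3] and with the differential privacy (DP) scheme of [4]. They bound the loss first for fixed factors and then for arbitrary time-varying ones. Both bounds grow with the number of rounds, so they do not tell the two regimes apart. This suggests a question: *if every fixed choice of impact factors is safe on a dataset, how unsafe can switching among them be?*

For least squares, fixed weights are well understood: the solution lies in the convex hull of the solutions of the nonsingular square subsystems [5]. Varying weights produce products of averaged projections. Aharoni, Duchet and Wajnryb [6] proved that successive projections on finitely many hyperplanes stay bounded, and Meshulam [7] gave a shorter proof with explicit estimates. The closest recent work is by Bauschke and Tung [8], who build on [9] and treat Hilbert spaces. For $N$ subspaces with regularity constant $\kappa_*$, their recursion gives a bound of the form $(2\kappa_*)^{O(N^2)}$. Reem and Censor [10] carry that bound over to time-varying averages. The related perceptron cycling theorem is quantified in [11], [12]. These upper bounds do not say whether ordinary data allow any drift, or how quickly it can build up.

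Harmful orderings of data are also known in learning. Specially constructed consistent tasks cause catastrophic forgetting [13], and covariate shift can resonate with momentum [14]. Our data are random and well conditioned, and the algorithm has no momentum. We know of no earlier lower bound on the drift in this setting.

Our contributions are the following.

- We determine the growth law of the worst drift on random data, including its saturation and the effect of a floor on the factors (Theorem 3). This is the main result.
- We bound the drift on arbitrary data by an inverse Gram determinant (Theorem 2). A well-conditioned dataset attains the bound exactly.
- We show that time variation costs a logarithmic factor in the label privacy of the final model (Theorem 4), and that this factor is necessary.

Section II fixes notation, and Section III describes the data and treats fixed factors. Section IV gives the upper bounds, and Section V proves the growth law. Section VI concerns privacy. Section VII works out two explicit scenarios, and Section VIII concludes.

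## II. Preliminaries

### A. Federated Learning

Each of $N$ clients holds a unit feature $a_i\in\mathbb R^d$ and a label $b_i$, with loss $l_i(x)=\frac12(\langle a_i,x\rangle-b_i)^2$. Let
$$\Pi_i x=x-(\langle a_i,x\rangle-b_i)a_i$$
be the projection on the minimizers of $l_i$. Given the global model $x$, a FedProx client minimizes $l_i(\cdot)+\frac\mu2\|\cdot-x\|^2$, where $\mu>0$. It returns $(1-\omega)x+\omega\Pi_ix$, with $\omega=1/(1+\mu)$.

A *schedule* is a sequence of probability vectors $p^{(1)},p^{(2)},\dots$ of impact factors, chosen before training. The global model follows
$$x^{(t)}=(1-\omega)x^{(t-1)}+\omega\sum_i p_i^{(t)}\Pi_i x^{(t-1)},\qquad x^{(0)}=0. \tag{1}$$
The linear part of this map is $M^{(t)}=I-\omega\sum_ip_i^{(t)}a_ia_i^\top$. It satisfies $0\preceq M^{(t)}\preceq I$, so every round is nonexpansive. We do not clip the models.

For a set $S$ of clients, $A_S$ is the matrix with rows $a_i^\top$, $i\in S$, and $Q_S=A_SA_S^\top$. The span of these features is $V_S$, and $P_S$ is the orthogonal projector on it. We write $[k]=\{1,\dots,k\}$.

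### B. Differential Privacy

We call two datasets adjacent if they differ in one label, by at most one. Suppose a statistic changes by at most $\nu$ in norm between adjacent datasets. Adding $\mathcal N(0,\sigma^2I)$ noise then gives $(\epsilon,\delta)$-DP for $\epsilon\in(0,1)$ and $\sigma>\nu\sqrt{2\ln(1.25/\delta)}/\epsilon$ [15].

In [2], client and server noise add up to one Gaussian vector per round. We write $\tilde x^{(t)}$ for the model when independent $\mathcal N(0,\sigma^2I)$ noise is added to each round of (1). Since the rounds are affine and nonexpansive,
$$\|x^{(t)}\|^2\le \mathbb E\|\tilde x^{(t)}\|^2\le\|x^{(t)}\|^2+\sigma^2dt .$$
Our lower bounds on the drift therefore hold at every noise level.

## III. Federated Learning with a Single Label Conflict

### A. Data Model and Goals

We consider a minimal form of heterogeneity.

**Assumption 1.** There are $N=n+1$ clients $0,1,\dots,n$, such that:

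1. $a_1,\dots,a_n$ are linearly independent, and $a_0=a_1$;
2. $b_0=-1$, $b_1=1$, and $b_i=0$ for $i\ge2$.

We put $Q=Q_{[n]}$, $\lambda=\lambda_{\min}(Q)\le1$ and $\chi=\max_{i\ge2}|\langle a_1,a_i\rangle|$.

The choice of labels is only a normalization. For arbitrary labels, let $z$ fit $b_2,\dots,b_n$ and satisfy $\langle a_1,z\rangle=(b_0+b_1)/2$. By linearity, the model is $(b_1-b_0)/2$ times the one studied here, plus a vector of norm at most $2\|z\|$. Such a conflict arises, for example, when two clients hold the same record and privatize its label independently.

The iterates stay in $V_{[n]}$. On this space the equally weighted loss $L=\frac1N\sum_i l_i$ is minimized at $0$, and
$$1+\frac\lambda2\|x\|^2\le \frac{L(x)}{L(0)}\le1+\|Q\|\,\|x\|^2. \tag{2}$$
For well-conditioned data, $\|x\|^2$ thus measures the relative excess loss. We study four suprema of $\|x^{(t)}\|$:

- $R_{\rm fix}$, over constant schedules and all $t$;
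- $R_T$, over all schedules and $t\le T$;
- $R_\infty$, over all schedules and all $t$;
- $R^{[\tau]}$, over all $t$ and all schedules whose factors are always at least $\tau/N$.

### B. Fixed Impact Factors

**Lemma 1 (Fixed factors are safe).** Under Assumption 1, let $z\in V_{[n]}$ satisfy $\langle a_1,z\rangle=1$ and $\langle a_i,z\rangle=0$ for $i\ge2$. Then $R_{\rm fix}\le\|z\|\le\lambda^{-1/2}$.

*Proof.* If $p_0+p_1=0$, the model stays at $0$. Otherwise $z'=\frac{p_1-p_0}{p_1+p_0}z$ is a fixed point of (1), so $x^{(t)}=(I-M^t)z'$ with $0\preceq M\preceq I$. Finally, $\lambda\|z\|^2\le\|A_{[n]}z\|^2=1$. ∎

## IV. Upper Bounds with Time-Varying Impact Factors

We first bound the speed of the drift. Define the convex function
$$\Phi(x)=\max\{\|x\|^2,\;1+\|x-P_{\{1\}}x\|^2\}=\|x\|^2+(1-\langle a_1,x\rangle^2)_+ .$$

**Lemma 2 (Increment in one round).** Under Assumption 1, suppose a round with all factors at least $\tau/N$, where $\tau\ge0$, takes $x\in V_{[n]}$ to $x^+$. Then
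$$\Phi(x^+)\le\Phi(x)+2\omega\chi^2-\frac{\omega\tau}{2N}\big(\lambda\Phi(x)-2\big). \tag{3}$$

*Proof.* Put $u_i=\langle a_i,x\rangle$. For $i\in\{0,1\}$ we have $\Phi(\Pi_ix)=\Phi(x)-(u_1^2-1)_+$.

For $i\ge2$, the map $\Pi_i$ lowers $\|x\|^2$ by $u_i^2$ and changes $u_1$ by at most $\chi|u_i|$. The function $(1-u^2)_+$ is 2-Lipschitz, so
$$\Phi(\Pi_ix)\le\Phi(x)-u_i^2+2\chi|u_i|\le\Phi(x)-\tfrac12u_i^2+2\chi^2 .$$
Convexity and (1) give
$$\Phi(x^+)\le\Phi(x)+2\omega\chi^2-\frac{\omega\tau}{2N}\Big(\sum_{i=1}^nu_i^2-1\Big).$$
Now use $\sum_{i=1}^n u_i^2\ge\lambda\|x\|^2\ge\lambda\Phi(x)-1$. ∎

**Theorem 1 (Speed of the drift).** Under Assumption 1, for $T\ge1$ and $0<\tau\le1$,
$$R_T^2\le1+2\chi^2T,\qquad (R^{[\tau]})^2\le\frac1\lambda\Big(2+\frac{4N\chi^2}{\tau}\Big).$$

*Proof.* We have $\Phi(0)=1$ and $\|x\|^2\le\Phi(x)$. The first bound follows from (3) with $\tau=0$. For $\tau>0$, the right side of (3) is an increasing affine function of $\Phi(x)$. Its fixed point is the second bound, which exceeds $\Phi(0)$. ∎

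The next bound holds for all horizons and does not need Assumption 1. Let $\mathcal I$ be the family of sets of clients with linearly independent features, including the empty set. Put $\Delta_S=\sqrt{\det Q_S}\le 1$, with $\Delta_\emptyset=1$. The same determinant controls the contraction of one cyclic sweep in Meany's inequality [16].

**Theorem 2 (Determinant bound).** For any unit features, any labels, any schedule and any $t$,
$$\|x^{(t)}\|\le\max_{S\in\mathcal I}r_S,\qquad r_S:=\frac1{\Delta_S}\sum_{i\in S}|b_i| .$$
In particular, $R_\infty\le(\det Q)^{-1/2}$ under Assumption 1.

*Proof.* Consider the convex function
$$W(x)=\max_{S\in\mathcal I}\big\{r_S^2+\|x-P_Sx\|^2\big\}.$$
We have $W(x)\ge\|x\|^2$ and $W(0)=\max_Sr_S^2$. By convexity and (1), it suffices to prove $W(\Pi_ix)\le W(x)$.

Let $y=\Pi_ix$, and let $S$ be a maximizer for $W(y)$ of largest cardinality. Comparison with the empty set gives $\|P_Sy\|\le r_S$.

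Suppose that $a_i\notin V_S$. Put
$$S'=S\cup\{i\},\quad s=\|a_i-P_Sa_i\|,\quad c=\sqrt{1-s^2},\quad e=(a_i-P_Sa_i)/s .$$
Since $\langle a_i,y\rangle=b_i$, we have $|\langle e,y\rangle|\le(|b_i|+cr_S)/s$. Since $\Delta_{S'}=s\Delta_S$ and $\Delta_S\le1$, we also have $r_{S'}\ge(r_S+|b_i|)/s$. Therefore
$$r_{S'}^2-r_S^2\ge\frac{c^2r_S^2+2r_S|b_i|+b_i^2}{s^2}\ge\langle e,y\rangle^2=\|y-P_Sy\|^2-\|y-P_{S'}y\|^2 .$$
So $S'$ is also a maximizer, a contradiction.

Hence $a_i\in V_S$. Then $y-P_Sy=x-P_Sx$, which gives $W(y)\le W(x)$.

Under Assumption 1, a set in $\mathcal I$ contains at most one of the clients $0$ and $1$, and $\det Q_S\ge\det Q$. This gives the last claim. ∎

## V. Growth Law on Random Data

**Assumption 2.** Assumption 1 holds with $n=\lfloor\alpha d\rfloor$ for a fixed $\alpha\in(0,1)$. The features $a_1,\dots,a_n$ are independent and uniform on the unit sphere.

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. We use three standard facts; see [17] for the first two.

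- **(F1)** For $k\le d$, the singular values of a $k\times d$ standard Gaussian matrix are within $\sqrt k+u$ of $\sqrt d$, with probability at least $1-2e^{-u^2/2}$. Consequently, if $k/d\to\rho<1$, the spectrum of $Q_{[k]}$ lies w.h.p. within $o(1)$ of $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$.
- **(F2)** The unit sphere of an $m$-dimensional space has a $u$-net of size at most $(1+2/u)^m$.
- **(F3)** For a fixed unit vector $g$ and $d\ge3$, the variable $\langle a_j,g\rangle$ has density at most $\sqrt d/2$, and $\Pr(|\langle a_j,g\rangle|\ge u)\le2e^{-du^2/2}$.

In particular, w.h.p.,
$$\lambda\ge\tfrac12(1-\sqrt\alpha)^2,\qquad\|Q\|\le4,\qquad\chi^2\le\frac{3\ln d}d. \tag{4}$$

The lower bound rests on the following mechanism. A displacement can be passed, with only a constant loss, to the coordinate of any chosen client. It stays there while that client is silent. We regenerate the displacement $m$ times, store it in $m$ orthogonal coordinates, and use their sum as the next displacement. Both the time and the squared norm grow by a factor of order $m$.

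A *stage* is one of the maps $\Pi_0$, $\Pi_1$, or $I-P_G$ with $\emptyset\ne G\subseteq[n]$. A *program* is a finite sequence of stages, and its *output* is the image of $0$.

A *$k$-program* uses only sets $G\subseteq[k]$. Its stages commute with translation by vectors orthogonal to $V_{[k]}$. Hence
$$\text{a $k$-program with output $v$ maps every $w\perp V_{[k]}$ to $w+v$.} \tag{5}$$

**Lemma 3 (Programs are schedules).** The output of a program with $\ell\ge1$ stages can be reached to within $1/2$ in $\ell\lceil\frac{n}{\omega\lambda}\ln(4\ell^2)\rceil$ rounds.

*Proof.* For $\Pi_0$ or $\Pi_1$, give that client the factor one. For $I-P_G$, give each member of $G$ the factor $1/|G|$. If $1\in G$, split its share equally between clients $0$ and $1$, so that their labels cancel. The round is then the linear map $I-\frac{\omega}{|G|}A_G^\top A_G$.

In either case, $t_0$ such rounds started at $x$ end within $e^{-\omega\lambda t_0/n}\|x-\Pi x\|$ of $\Pi x$, where $\Pi$ is the stage.

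A stage raises the squared norm by at most one, so $\|x-\Pi x\|\le2\ell$ along the program. Rounds are nonexpansive, so the total error is at most $2\ell^2e^{-\omega\lambda t_0/n}$. This is at most $1/2$ for $t_0=\lceil\frac{n}{\omega\lambda}\ln(4\ell^2)\rceil$. ∎

Fix $\beta=\min\{\alpha/3,10^{-11}\}$ and $q=\lfloor\beta d\rfloor$. We make no attempt to optimize constants. The clients in $J=\{2,\dots,q+1\}$ will pass displacements on, and those in $Z=\{q+2,\dots,2q+1\}$ will store them. A *block* is either $\{1\}$ or an interval in $Z$ with at most $q/100$ elements.

**Lemma 4 (Passing a displacement).** Under Assumption 2, the following hold w.h.p.

1. The spectrum of $Q_{[2q+1]}$ lies in $[\frac12,\frac32]$.
2. For every block $S$, every unit $g\in V_S$ and every $i\in Z$, some $G\subseteq J$ satisfies
$$|\langle a_i,P_Gg\rangle|\ge\kappa:=\beta/800 .$$

*Proof.* Put $\theta=4\sqrt\beta$. By (F1), w.h.p. $\|Q_{[2q+1]}-I\|\le\theta$, which gives the first claim.

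On this event, write $g\in V_S$ as $A_S^\top w$ with $\|w\|\le\sqrt2\|g\|$. The matrix $A_JA_S^\top$ is an off-diagonal block of $Q_{[2q+1]}$. Thus, for $g\in V_S$, $i\in Z$ and $G\subseteq J$,
$$\|A_Jg\|\le\sqrt2\,\theta\|g\|,\qquad\|A_Ja_i\|\le\theta,\qquad\|Q_G^{-1}-I\|\le2\theta. \tag{6}$$

Define
$$F_i(g)=\sum_{j\in J}|\langle a_j,a_i\rangle\langle a_j,g\rangle| .$$
Condition only on the features outside $J$, and fix a unit vector $g$. By (F3), each inner product in a term is smaller than $1/(8\sqrt d)$ in absolute value with probability at most $1/8$. So the terms are independent, and each is at least $1/(64d)$ with probability at least $3/4$. Hoeffding's inequality gives
$$\Pr\big(F_i(g)<q/(128d)\big)\le e^{-q/8}.$$

For each block $S$, choose a $10^{-4}$-net of the unit sphere of $V_S$, depending only on the features in $S$. By (F2), it needs at most $e^{11|S|}\le e^{0.11q}$ points. There are at most $(q+1)^3$ pairs $(S,i)$. By a union bound, w.h.p. $F_i\ge q/(128d)\ge\beta/129$ on all these nets.

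By (6), $F_i$ is Lipschitz on $V_S$ with constant $\sqrt2\theta^2\le23\beta$. Hence $F_i(g)\ge\beta/200$ for every unit $g\in V_S$.

Split $J$ according to the sign of $\langle a_j,a_i\rangle\langle a_j,g\rangle$. One of the two parts, $G$, satisfies $|\langle A_Ga_i,A_Gg\rangle|\ge\beta/400$. Since $P_G=A_G^\top Q_G^{-1}A_G$, (6) gives
$$|\langle a_i,P_Gg\rangle|\ge\frac\beta{400}-2\sqrt2\,\theta^3\ge\frac\beta{800}.\qquad∎$$

**Lemma 5 (Amplification).** Suppose the conclusions of Lemma 4 hold, and put $\gamma=\kappa^2/96$. Let $m\ge2$ and $r\ge1$ be integers with $mr\le q/100$. Then some program with at most $9m^r$ stages has an output of squared norm at least $(\gamma m)^r$.

*Proof.* Let $e_1,e_2,\dots$ be the Gram–Schmidt basis of $a_1,a_2,\dots$. Let $S_0=\{1\}$, and let $S_1,\dots,S_r$ be consecutive blocks of size $m$ in $Z$, in increasing order.

By induction on $h$, we construct a $(\max S_h)$-program with $\ell_h$ stages and output
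$$v_h\in\operatorname{span}\{e_j:j\in S_h\},\qquad\|v_h\|^2\ge(\gamma m)^h .$$
For $h=0$, use the single stage $\Pi_1$, whose output is $e_1$.

For the induction step, write $S=S_h$, $v=v_h$ and $g=P_Sv$. The vector $v$ lies in $V_{[\max S]}$ and is orthogonal to $a_j$ for $1\le j<\min S$. Therefore
$$\tfrac12\|v\|^2\le\sum_{j=1}^{\max S}\langle a_j,v\rangle^2=\sum_{j\in S}\langle a_j,g\rangle^2\le\tfrac32\|g\|^2. \tag{7}$$

Fix $i\in S_{h+1}$. Lemma 4 gives $G\subseteq J$ with $|\langle a_i,P_GP_Sv\rangle|\ge\kappa\|g\|$. We have
$$P_GP_Sv=v-(I-P_S)v-(I-P_G)v+(I-P_G)(I-P_S)v .$$
So one of the four vectors on the right, call it $y$, satisfies $|\langle a_i,y\rangle|\ge\kappa\|g\|/4$. It lies in $V_{[i-1]}$ and is the output of an $(i-1)$-program with at most $\ell_h+2$ stages.

Append the stage $I-P_{\{i\}}$ and then the stage $I-P_{[i-1]}$. This gives an $i$-program with output
$$-\langle a_i,y\rangle(I-P_{[i-1]})a_i=f_ie_i .$$
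The first claim of Lemma 4 implies $\|(I-P_{[i-1]})a_i\|^2\ge\frac12$. With (7), this gives $f_i^2\ge\gamma\|v\|^2$.

Now run these $m$ programs in *decreasing* order of $i$. When the program for $i$ starts, the state is a combination of vectors $e_j$ with $j>i$, so it is orthogonal to $V_{[i]}$. By (5), the outputs add:
$$v_{h+1}=\sum_{i\in S_{h+1}}f_ie_i,\qquad\|v_{h+1}\|^2\ge\gamma m\|v_h\|^2 .$$
Finally, $\ell_0=1$ and $\ell_{h+1}\le m(\ell_h+4)$, so $\ell_r\le m^r+4\sum_{h=1}^rm^h\le9m^r$. ∎

**Theorem 3 (Growth law).** Under Assumption 2, fix $\mu>0$, an integer $K\ge2$ and $\eta\in(0,1)$. There are constants $c,C>0$, depending only on $\alpha,\mu,K,\eta$, such that w.h.p. all of the following hold.

1. *Fixed factors:* $R_{\rm fix}\le C$.
2. *Polynomial horizons:* for $1\le T\le d^K$,
$$c\Big(1+\frac T{d\ln d}\Big)\le R_T^2\le1+\frac{6T\ln d}d .$$
The upper bound holds for every $T$.
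3. *Exponential horizons:* $R_T^2\ge c\,(T/d)^{1-\eta}$ for $1\le T\le e^{cd}$.
4. *Saturation:* $e^{cd}\le R_\infty\le e^{Cd}$.
5. *Factors with a floor:* for $e^{-cd}\le\tau\le\frac12$,
$$c\,\tau^{-(1-\eta)}\le(R^{[\tau]})^2\le\frac{C\ln d}\tau .$$

*Proof.* Work on the events of (4) and Lemma 4, with $d$ large. All upper bounds follow from Lemma 1, Theorems 1 and 2, and $\det Q\ge\lambda^n$. For the lower bounds, we prove each item with its own constant and then take the smallest.

By Lemmas 3 and 5, there is a constant $C_1\ge1$ such that, for integers $m\ge1/\gamma$ and $r\ge1$ with $mr\le q/100$,
$$T\ge C_1d\,m^r\ln(m^r)\quad\Longrightarrow\quad R_T^2\ge\tfrac14(\gamma m)^r. \tag{8}$$
Also, one round of client 1 shows that $R_T\ge\omega$ for every $T\ge1$.

*Item 2.* Put $X=T/(C_1Kd\ln d)$, $r=K$ and $m=\lfloor X^{1/K}\rfloor$. Then $mr\le Kd^{1-1/K}\le q/100$. If $m\ge1/\gamma$, (8) applies and gives $R_T^2\ge\frac14(\gamma/2)^KX$. Otherwise $X$ is bounded by a constant, and $R_T\ge\omega$ suffices.

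*Item 3.* Fix an integer $m\ge\gamma^{-2/\eta}$, so that $\gamma m\ge m^{1-\eta/2}$. Let $r$ be the largest positive integer with $C_1m^r\ln(m^r)\le T/d$. If there is none, $T/d$ is bounded and $R_T\ge\omega$ suffices.

Otherwise, maximality gives $m^r\ge c'(T/d)^{1-\eta/2}$ for a constant $c'>0$. Also $r\le\ln T/\ln m$, so $mr\le q/100$ when $T\le e^{cd}$ and $c$ is small. Now apply (8) and use $(1-\eta/2)^2\ge1-\eta$.

*Item 4.* Take the largest horizon allowed in item 3.

*Item 5.* Put $T=\lfloor N/(10\tau)\rfloor$, and consider (1) with $\omega'=(1-\tau)\omega$ in place of $\omega$. Let $R'$ be its radius for the horizon $T$, attained by a schedule $p'$. The constants above are uniform for $\omega'\in[\omega/2,\omega]$. So item 3 gives $R'^2\ge c\,\tau^{-(1-\eta)}$ for $\tau\ge e^{-cd}$, after decreasing $c$.

Run the original algorithm with factors $p_i=(1-\tau)p_i'+\tau/N$. Since $\sum_ib_ia_i=0$, the two round maps differ at $x$ by
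$$\frac{\omega\tau}N\Big\|\sum_{i=0}^na_ia_i^\top x\Big\|\le\frac{5\tau}N\|x\| .$$
By nonexpansiveness, the two trajectories stay within $5\tau TR'/N\le R'/2$ of each other up to time $T$. Hence $R^{[\tau]}\ge R'/2$. ∎

By (2), the same law governs the loss. On typical data, one disputed label can feed the loss at an almost constant rate for exponentially many rounds, although every vector of factors used along the way is safe when held fixed.

## VI. Privacy of the Final Model with Time-Varying Impact Factors

The labels of Assumption 1 are two adjacent changes away from the all-zero labels, for which the model stays at $0$. Some schedule of length at most $T$ therefore gives the noiseless model a sensitivity of at least $R_T/2$. Noise added once, at the end of training, would have to grow accordingly.

Noise added in every round does much better. This is an instance of privacy amplification by iteration [18], [19]. As in those works, and unlike in [2], the adversary sees only the final model. The features and labels in this section are arbitrary.

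The final model is Gaussian with covariance $\sigma^2\Sigma$, where $\Sigma\succeq I$ does not depend on the labels. Raising $b_j$ by one shifts its mean by $v^{(T)}$, where
$$v^{(t)}=M^{(t)}v^{(t-1)}+g^{(t)},\qquad g^{(t)}=\omega p_j^{(t)}a_j,\qquad v^{(0)}=0 .$$
Releasing $\tilde x^{(T)}$ is thus equivalent to a Gaussian mechanism with noise level $\sigma$ and sensitivity
$$\nu=\max_j\|\Sigma^{-1/2}v^{(T)}\| .$$

**Theorem 4 (Privacy cost of time variation).** Let $\Delta=\min_{S\in\mathcal I}\Delta_S$. Fixed factors give $\nu^2\le2$, and every schedule gives
$$\nu^2\le2+\ln\min\{T,\lceil\Delta^{-2}\rceil\}.$$

*Proof.* In every round,
$$gg^\top\preceq I-M\preceq I-M^2. \tag{9}$$

For fixed factors, (9) lets us write $g=(I-M)^{1/2}w$ with $\|w\|\le1$. Here $v^{(T)}=\sum_{k<T}M^kg$ and $\Sigma=\sum_{k<T}M^{2k}$. For an eigenvalue $s<1$ of $M$, the squared component of $w$ enters $\|\Sigma^{-1/2}v^{(T)}\|^2$ with the coefficient $(1+s)\frac{1-s^T}{1+s^T}\le2$. The eigenvalue $1$ contributes nothing. This proves the first claim.

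For a general schedule, take any $y_0$ and put $y_k=M^{(T-k+1)}y_{k-1}$. For $1\le H\le T$,
$$y_0^\top\Sigma y_0=\sum_{k=0}^{T-1}\|y_k\|^2,\qquad\langle y_0,v^{(T)}\rangle=\sum_{k=1}^H\langle y_{k-1},g^{(T-k+1)}\rangle+\langle y_H,v^{(T-H)}\rangle. \tag{10}$$
By (9), the square of the $k$-th term in the last sum is at most $D_k=\|y_{k-1}\|^2-\|y_k\|^2$. Summation by parts gives
$$\sum_{k=1}^HkD_k+H\|y_H\|^2=\sum_{k=0}^{H-1}\|y_k\|^2\le y_0^\top\Sigma y_0 .$$
By the Cauchy–Schwarz inequality,
$$\langle y_0,v^{(T)}\rangle^2\le\Big(\sum_{k=1}^H\frac1k+\frac{\|v^{(T-H)}\|^2}H\Big)\,y_0^\top\Sigma y_0 .$$
The sequence $v^{(t)}$ is a run of (1) with one label equal to one and the others zero. Theorem 2 gives $\|v^{(t)}\|\le1/\Delta$. Take $H=\min\{T,\lceil\Delta^{-2}\rceil\}$ and recall that $v^{(0)}=0$. ∎

## VII. Explicit Scenarios

Two examples show that Theorems 2 and 4 are sharp.

### A. Scenario 1: Equality in the Determinant Bound

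Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. In Assumption 1, take $a_1=e_1$ and $a_k=(a_{k-1}+e_k)/\sqrt2$. Then $Q_{jk}=2^{-|j-k|/2}$ is an autoregressive correlation matrix, with spectrum in $[\frac16,6]$ and determinant $2^{1-n}$.

**Proposition 1.** For these data and $n\ge2$,
$$R_{\rm fix}\le\sqrt2,\qquad R_\infty=(\det Q)^{-1/2}=2^{(n-1)/2}.$$

*Proof.* Lemma 1 applies with $z=e_1-e_2$, and Theorem 2 gives the upper bound on $R_\infty$.

Put $f_1=1$ and $f_k=2^{(k-2)/2}$ for $k\ge2$, so that $\sum_{j<k}f_je_j=f_ka_{k-1}$. We claim that, from any starting point, clients $0,\dots,k$ can bring the first $k$ coordinates arbitrarily close to $(\pm f_1,\dots,\pm f_k)$, for any signs. They leave the other coordinates unchanged.

For $k=1$, use client 0 or client 1. For $k\ge2$, let $s\in\{-1,1\}$ be the desired last sign. By induction, bring the first $k-1$ coordinates close to those of $-sf_ka_{k-1}$. Up to an arbitrarily small error, $\langle a_k,x\rangle=(x_k-sf_k)/\sqrt2$. One round of client $k$ then multiplies $x_k-sf_k$ by $1-\omega/2$. Repeat these two operations until $x_k$ is close to $sf_k$, and then set the first $k-1$ coordinates as desired.

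The claim gives $R_\infty^2\ge\sum_{k\le n}f_k^2=2^{n-1}$. ∎

### B. Scenario 2: The Logarithm in the Privacy Bound

**Proposition 2.** For every $r\ge1$, there are $r+1$ clients in $\mathbb R^2$ and a schedule with $T=\Theta(4^r)$, $\Delta=\Theta(2^{-r})$ and $\nu^2=\Omega(r)$. The constants depend only on $\mu$.

*Proof.* For $1\le k\le r$, put $\phi_k=2^{-k-1}$. Take $a_0=(1,0)$ and $a_k=(\cos2\phi_k,-\sin2\phi_k)$, so that $\Delta=\sin2^{-r}$.

A round of type $k$ gives clients $0$ and $k$ the factor $\frac12$ each. Its matrix has eigenvalue $1-\omega\sin^2\phi_k$ on $w_k=(\sin\phi_k,\cos\phi_k)$. On the orthogonal direction it has the smaller positive eigenvalue $1-\omega\cos^2\phi_k$.

We build the schedule backward, through the sequence in (10). Start with $y_0=w_1$. Use type $k$ while $2^{-k}<\|y\|\le2^{1-k}$, and call this phase $k$. Stop when $\|y\|\le2^{-r}$.

Write $y=\|y\|(\sin\psi,\cos\psi)$. A round of type $k$ moves $\psi$ toward $\phi_k$ without crossing it, so $\phi_k\le\psi\le\frac14$ during phase $k$. Each round keeps at least a fraction $\frac{15}{16}\cos\frac14>0.9$ of the norm. Hence no phase is skipped, and phase $k$ starts with $\langle y,w_k\rangle\ge0.8\cdot2^{1-k}$. Its length $T_k$ therefore satisfies
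$$(1-\omega\sin^2\phi_k)^{T_k}\le\tfrac58,\qquad(1-\omega\sin^2\phi_k)^{T_k-1}\ge\tfrac12,$$
which gives $T_k=\Theta(4^k)$.

Take $j=0$ and $H=T$ in (10). Each round of phase $k$ adds at least $\frac\omega2\,2^{-k}\sin\phi_k$ to $\langle y_0,v^{(T)}\rangle$, and at most $4^{1-k}$ to $y_0^\top\Sigma y_0$. These two quantities are thus $\Omega(r)$ and $O(r)$, respectively. Hence
$$\nu^2\ge\frac{\langle y_0,v^{(T)}\rangle^2}{y_0^\top\Sigma y_0}=\Omega(r).\qquad∎$$

## VIII. Conclusion

The safety of every fixed choice of impact factors does not carry over to switching among them. On random, well-conditioned data with one disputed label, switching can make the loss grow almost linearly in time, up to a level exponential in the dimension. A floor of $\tau/N$ on the factors limits the relative loss to about $1/\tau$. With noise in every round, the same freedom costs only a logarithm in the label privacy of the final model.

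These results concern square losses with one record per client. The harmful schedules are worst cases built from the features, and we do not claim that any particular priority rule follows them. Theorem 3 is asymptotic, and its proof gives very small constants. It leaves open a factor $\ln^2d$ at polynomial horizons, and the exact exponential rate of $R_\infty$.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] M. Talaei and I. Izadi, "Enhancing federated learning with adaptive differential privacy and priority-based aggregation," arXiv:2406.18491, 2024.

[3] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," *MLSys*, 2020.

[4] K. Wei et al., "Federated learning with differential privacy: Algorithms and performance analysis," *IEEE Trans. Inf. Forensics Secur.*, vol. 15, pp. 3454–3469, 2020.

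[5] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[6] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, pp. 134–138, 1984.

[7] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.

[8] H. H. Bauschke and T. T. Tung, "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544, 2026.

[9] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv preprint, 2019.

[10] D. Reem and Y. Censor, "On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging," arXiv:2607.25797, 2026.

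[11] E. Amaldi and R. Hauser, "Boundedness theorems for the relaxation method," *Math. Oper. Res.*, vol. 30, pp. 939–955, 2005.

[12] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics," arXiv:2609.18342, 2026.

[13] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" arXiv:2205.09588, 2022.

[14] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White, "Resonance in weight space: Covariate shift can drive divergence of SGD with momentum," arXiv:2203.11992, 2022.

[15] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, pp. 211–407, 2014.

[16] R. K. Meany, "A matrix inequality," *SIAM J. Numer. Anal.*, vol. 6, 1969.

[17] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

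[18] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," *FOCS*, 2018.

[19] J. M. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," *NeurIPS*, 2022.
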